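# A Depth Law for Emergence in Attention: Copy Transitions and Induction Thresholds in Deep Bayesian Softmax Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

How much data does a deep attention network need before a circuit appears, and how abruptly does it appear? Lavie et al. answered this for one layer, within a two-parameter ansatz, and predicted that copying in a context of length $L$ emerges at about $L\log^2L$ training sequences. We solve the copy problem at every fixed depth $M\ge2$, rigorously and without an ansatz. Our model is an unmasked residual network with one softmax head per layer and no other nonlinearity. We take infinite width, a fixed label alphabet, the population likelihood, and a Gaussian prior of precision at least $L$ on the attention and readout weights.

The posterior undergoes a *first-order phase transition* at an effective sample size of order
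$$\big(L\,(\log L)^{3M-5/2}\big)^{2/(2M-1)},$$
where the explained variance jumps from at most $O(1/L)$ to a constant. Just above the transition, the first layer contains at least a constant times $\log L$ attention sinks on a constant fraction of inputs, so it lies outside the ansatz. For the induction task of item–label recall, the threshold is $L^{1+o(1)}$ at depth two and $L^{2/(2M-3)+o(1)}$ at depth $M\ge4$. At depth three we only place its exponent between $1/2$ and $2/3$.

## 1 Introduction

Induction heads support in-context learning in language models, and they form abruptly [2]. Such a head performs two operations. It first copies each token to the next position, and then matches the current token against these copies:
$$[\dots A,B]\to A,\qquad\qquad[\dots A,B\dots A]\to B.$$

Lavie et al. [1] proposed a Bayesian account of the first operation. They restricted a single attention layer to mixtures of uniform attention and the shift, and found a first-order transition for softmax. They left open how the copy head combines with a second layer, and they suggested scaling laws for emergence in model size and data.

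We derive such a law in depth. A spare layer changes the problem because softmax can act as an amplifier. The network can store a faint code for every position at small prior cost, magnify it with weights shared by all positions, and use it in the last layer. The cost of copying then grows more slowly than the number of positions copied. This lowers the threshold, and it makes copying only a few positions unfavorable.

**Our contributions**, all in the model of Section 2, are:

- We determine the copy threshold up to constant factors at every depth $M\ge2$ and prove that the transition is first-order (Theorem 1). The result concerns the full posterior over all weights.
- We show that, just above the threshold, no layer before the last is a copy head, and the first layer has attention sinks (Theorem 2).
- We determine the threshold exponent for induction at every depth $M\ge2$ except three (Theorem 3). For $M\ge4$ it equals the copy exponent at depth $M-1$.

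| Depth $M$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Copy exponent | $1$ (predicted in [1]) | $2/3$ | $2/5$ | $2/7$ | $2/9$ |
| Induction exponent | – | $1$ | in $[1/2,2/3]$ | $2/5$ | $2/7$ |

### 1.1 Related Work

**Bayesian feature learning and phase transitions.** The closest work is [1], from which we take the copy task, the scaling and the population likelihood. Its appendix writes an action for deep linear attention without solving it. The prior of wide attention was studied in [3], and deep posteriors with frozen attention patterns in [4]. Transitions in the amount of data have been found for two-layer networks [5] and for shallow attention [6, 7]. That depth and weight decay can produce a first-order transition is known for deep linear networks [8].

**Training dynamics of induction heads.** Our infinite-width limit is the disentangled transformer of [9, 10]. Gradient training of its two-layer form is analyzed in [10], and [11] identifies symmetric invariant manifolds at general depth. These works follow an optimizer, whereas we study the equilibrium.

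**Representational limits.** Nearly orthogonal positional codes and norm-based covering bounds for attention appear in [12]. Weight norms needed for counting are studied in [13]. Our covering argument adapts the multiplicativity of entropy numbers [14] to softmax layers. The last step of our induction bound adapts the one-way communication argument that [15] used for one layer. We know of no earlier matching bounds on the norm or the sample threshold of copying as a function of depth.

**Attention sinks.** Sinks [16] are provably needed when a head must produce a default output [17], and they can be cheaper than diagonal attention [18]. In our construction they serve another purpose, as coordinates of a positional code.

## 2 A Deep Model for the Emergence of Copy and Induction Heads

Fix the depth $M\ge2$ and the number of labels $V\ge2$. Constants $c,C>0$ depend only on $M$ and $V$ and may change from line to line. The length $L$ is always large enough.

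**Tasks.** An input $x$ has one token in each of $L$ slots. The output is read at a slot $a$. The target $y\in\mathbb R^V$ is the one-hot vector of the label in a source slot $b$, minus $\mathbf 1/V$.

- *Copy.* The tokens are independent uniform labels. The slot $a$ is uniform, and $b=a-1$ cyclically.
- *Recall* (the induction task, in the item–label form of [19]). Here $L=2n+1$. Slots $1,3,\dots,2n-1$ hold $n$ distinct item tokens in uniformly random order, and the even slots hold independent uniform labels. Slot $a=L$ holds one of the $n$ items, chosen uniformly. The source $b$ is the slot after the earlier occurrence of that item.

**Network.** Each token and each position is a *symbol* with its own basis vector. The initial state is $h_a^0=e_{x_a}+p_a$. For recall we add one more basis vector, common to all slots, which supplies a bias. For $\ell=1,\dots,M$,
$$A^\ell_{ab}=\operatorname{softmax}_b\big(h_a^{\ell-1\top}W^\ell h_b^{\ell-1}\big),\qquad o_a^\ell=\sum_bA^\ell_{ab}h_b^{\ell-1},\qquad h_a^\ell=(h_a^{\ell-1},o_a^\ell).\tag{1}$$
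The output is $f_a=W^Oh_a^M$. A state $h_a^\ell$ consists of $2^\ell$ blocks, each with one coordinate per symbol. Its entries are nonnegative and sum to at most $C$.

For $W=(W^1,\dots,W^M,W^O)$, define the loss and the *gain*, or explained variance, by
$$\mathcal L(W)=\mathbb E\|y-f_a\|^2,\qquad\Gamma(W)=1-\tfrac1V-\mathcal L(W)\le1.$$

**Scaling.** Under the prior $\Pi_0$, all entries of $W$ are independent $\mathcal N(0,1/\chi)$. We assume $\chi\ge L$, which includes the choice $\chi=L$ suggested in the appendix of [1]. As there, the likelihood uses the population loss:
$$\Pi_P(dW)=\mathcal Z_P^{-1}\,e^{\chi P\,\Gamma(W)/2}\,\Pi_0(dW).\tag{2}$$
This is the posterior of [1] with $\bar g_W=\bar g_O=\bar\sigma^2=1$. Thus $P\ge0$ is the number of training sequences in units of the rescaled noise variance.

**Infinite width.** Equation (1) is the limit of an ordinary residual network of width $d$. Let that network have a standard Gaussian embedding matrix $\Phi_0$ and value matrices $B^\ell$ with entries $\mathcal N(0,1/d)$. Give its attention and readout matrices $\widetilde W$ entries $\mathcal N(0,1/(\chi d))$, and divide its logits by $\sqrt d$.

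Its states are exactly $\Phi_\ell h_a^\ell$, where
$$\Phi_\ell=[\Phi_{\ell-1},\,B^\ell\Phi_{\ell-1}],\qquad W^\ell=\Phi_{\ell-1}^\top\widetilde W^\ell\Phi_{\ell-1}/\sqrt d,\qquad W^O=\widetilde W^O\Phi_M.$$
As $d\to\infty$, the law of large numbers gives $\Phi_\ell^\top\Phi_\ell/d\to I$, so the law of $W$ tends to $\Pi_0$. The likelihood is bounded and continuous, so the posterior tends to (2).

## 3 Bayesian Theory of Emergence at Every Depth

Define
$$q=3M-\tfrac52,\qquad P_M=\big(L\log^qL\big)^{2/(2M-1)},\qquad\kappa(N)=\frac{N^{2M-1}}{\log^qN}.$$
We also set $P_1=L\log^2L$.

The exponent has a simple origin. Weights of total norm $N$ can give each position a code of size $N/\sqrt L$. Each of the next $M-2$ layers magnifies the code by $N$. The last layer multiplies two codes and one more factor $N$, which gives logits of size $N^{2M-1}/L$. Copying becomes possible when these logits are large. The main work is to show that no other use of the weights does better.

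### 3.1 Network Prior as a Bound on Copying

A typical prior sample has many small entries and can have large norm. We therefore use the sets
$$\mathcal W(N)=\{U+E:\ \|U\|_F\le N,\ \|E\|_{\max}\le\eta\},\qquad\eta=L^{-1/2}\log L,$$
where both norms run over all layers.

There are $O(L^2)$ weights, so $\Pi_0(\|W\|_{\max}\le\eta)\ge1/2$. Gaussian isoperimetry [20] says that the Euclidean $N$-neighborhood of a set of prior mass at least $1/2$ has mass at least $1-e^{-\chi N^2/2}$. Hence
$$\Pi_0\big(W\notin\mathcal W(N)\big)\le e^{-\chi N^2/2}.\tag{3}$$

**Proposition 1 (capacity).** *For the copy task there is a constant $N_0\ge1$ such that $\Gamma(W)\le C\kappa(N)/L$ for all $N\ge N_0$ and all $W\in\mathcal W(N)$.*

**Proposition 2 (construction).** *For the copy task there are weights with $\|W\|_F^2\le CP_M$ and $\mathcal L\le1/L$. Moreover, $\Pi_0(\mathcal L\le1/L)\ge e^{-C\chi P_M}$. Both statements hold for recall with $P_{M-1}$ in place of $P_M$.*

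These are proved in Appendices B and C. In particular, the least squared norm that achieves any fixed copy gain in $(0,1-1/V)$ is of order $P_M$.

### 3.2 Network Posterior and the First-Order Transition

**Theorem 1 (depth law for copying).** *Fix $M,V\ge2$. There are $c,C,\gamma>0$ such that, for all large $L$ and all $\chi\ge L$, the copy task has a critical point $P_c\in[cP_M,CP_M]$ with the following properties.*

1. *If $P\le P_c-1$, then $\Gamma\le C/L$ with posterior probability at least $1-e^{-c\chi}$. Moreover, $W\sim\Pi_P$ and $W'\sim\Pi_0$ can be coupled so that $\mathbb E\|W-W'\|_F^2\le CP/L=o(1)$.*
2. *If $P\ge P_c+1$, then $\Gamma\ge\gamma$ and $\mathcal L\le CP_M/P+1/L$ with posterior probability at least $1-e^{-c\chi}$.*

The jump occurs in a window of width two, although $P_c$ diverges with $L$.

*Proof.* Under the prior, the readout is centered and independent of the states, so the mean gain is at least $-C/\chi$. Jensen's inequality gives $\mathcal Z_P\ge e^{-CP}$. Therefore, if $\Gamma\le g$ on a set $S$,
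$$\Pi_P(S)\le e^{CP+\chi Pg/2}\,\Pi_0(S).\tag{4}$$

*Large $P$.* Proposition 2 gives
$$\Pi_P(\mathcal L>1/L+t)\le e^{C\chi P_M-\chi Pt/2}.\tag{5}$$
Taking $t$ to be a large multiple of $P_M/P$ proves the loss bound. It also gives a constant $C_2$ such that $\Gamma\ge1/4$ with probability at least $1-e^{-\chi}$ whenever $P\ge C_2P_M$.

*A forbidden range of gains.* Let $P\le C_2P_M$, so that $P=o(\chi)$. Put $N_i=2^iN_0$. For a small constant $c_1$, let $N_*$ be the largest $N_i$ below $c_1\sqrt{P_M}$.

We may take $N_0$ so large that $\kappa(N)/N^2$ increases for $N\ge N_0$. At $N=c_1\sqrt{P_M}$ this ratio is at most $Cc_1^{2M-3}L/P_M$. Since $2M-3\ge1$, Proposition 1 lets us choose $c_1$ so that
$$P\,\Gamma\le N_i^2/2\quad\text{on }\mathcal W(N_{i+1}),\qquad\text{whenever }N_{i+1}\le N_*.$$
By (3) and (4), the shell $\mathcal W(N_{i+1})\setminus\mathcal W(N_i)$ has posterior mass at most $e^{CP-\chi N_i^2/4}$. These masses sum to at most $e^{-c\chi}$.

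Set $\gamma=\min\{1/4,\ c_1^2/(8C_2)\}$. Since $N_*^2\ge c_1^2P_M/4$, the event $\{W\notin\mathcal W(N_*),\ \Gamma<\gamma\}$ has mass at most $e^{CP-\chi c_1^2P_M/16}$. If $P\le c_1^2P_M/8$, the same bound holds for the entire complement of $\mathcal W(N_*)$.

On $\mathcal W(N_0)$ we have $\Gamma\le C_3/L$ for a constant $C_3$. Together with the case of large $P$, this shows that for every $P$,
$$\Pi_P(C_3/L<\Gamma<\gamma)\le e^{-c\chi}.\tag{6}$$

*The jump.* The odds $Q(P)=\Pi_P(\Gamma\ge\gamma)/\Pi_P(\Gamma\le C_3/L)$ are positive, finite and continuous. By (2),
$$Q(P+t)\ge e^{\chi\gamma t/4}\,Q(P)\qquad(t\ge0).$$
We have shown that $Q(c_1^2P_M/8)<1<Q(C_2P_M)$. Define $P_c$ by $Q(P_c)=1$. Both gain statements now follow from (6).

*The coupling.* For $P\le P_c-1$,
$$\mathrm{KL}(\Pi_P\|\Pi_0)=\tfrac{\chi P}2\,\mathbb E_{\Pi_P}\Gamma-\log\mathcal Z_P\le C\chi P/L.$$
Talagrand's Gaussian transport inequality [20] bounds the squared 2-Wasserstein distance between the two laws by $2\,\mathrm{KL}/\chi$. ∎

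For later use, (3) and (4) with $g=1$ give, for either task,
$$\Pi_P\big(W\notin\mathcal W(N)\big)\le e^{-\chi N^2/8}\qquad\text{if }N^2\ge2P.\tag{7}$$

### 3.3 Attention Patterns in the Ordered Phase

Propositions 1 and 2 match up to constants. A network that copies near the threshold must therefore nearly saturate the capacity bound, and this constrains its attention.

**Theorem 2 (structure of the circuit).** *In the setting of Theorem 1, fix $R\ge1$ and let $P_c+1\le P\le RP_M$. Allow constants to depend also on $R$. With posterior probability at least $1-e^{-c\chi}$:*

1. *Every layer $\ell<M$ satisfies $\frac1L\sum_a\mathbb E_xA^\ell_{a,a-1}\le L^{-1/(2M-1)+o(1)}$.*
2. *On a fraction at least $c$ of the inputs, there are a set of at least $c\log L$ keys $b$ and a set of at least $L/(8V)$ queries $a$ such that $A^1_{ab}\ge c/\log L$ for all these pairs.*

The proof is in Appendix B. Every mixture of uniform attention and the shift has column sums equal to one. The columns in part 2 sum to at least $cL/\log L$. So the two order parameters of [1] do not describe this phase at any depth $M\ge2$.

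### 3.4 From Copy Heads to Induction Heads

Let $\alpha_2=1$, and let $\alpha_M=2/(2M-3)$ for $M\ge3$.

**Theorem 3 (depth law for induction).** *Consider recall with fixed $M,V\ge2$, fixed $\varepsilon>0$ and $\chi\ge L$. As $L\to\infty$, the following hold with posterior probability at least $1-e^{-c\chi}$.*

1. *If $P\ge L^{\alpha_M+\varepsilon}$, then $\mathcal L=o(1)$.*
2. *If $M\ne3$ and $P\le L^{\alpha_M-\varepsilon}$, or if $M=3$ and $P\le L^{1/2-\varepsilon}$, then $\Gamma\le o(1)$.*

Part 2 rests on the following bound, proved in Appendix D.

**Proposition 3.** *Fix $\delta>0$ and let $N\ge1$. For recall, $\sup_{\mathcal W(N)}\Gamma\le o(1)$ in each of these cases:*

- *(a) $N^{2M-2}\le L^{1-\delta}$;*
- *(b) $M\ge4$ and $N^{2M-3}\le L^{1-\delta}$.*

*Proof of Theorem 3.* Inequality (5) holds for recall with $P_{M-1}=L^{\alpha_M+o(1)}$ in place of $P_M$. This gives part 1. For part 2 we may assume that $\varepsilon$ is small. Take $N^2$ to be twice the stated upper bound on $P$ and apply (7). Then use Proposition 3(a) if $M\le3$, and 3(b) if $M\ge4$. ∎

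## 4 Discussion

In this model, depth changes the exponent of the data needed for a circuit. It also supplies a reason for abruptness. The gain is at most of order $N^{2M-1}/L$, while the prior charges $N^2$. A small partial circuit therefore does not pay for itself before a macroscopic one does.

**Implications for predictability.** The critical sample size for copying follows from $L$ and $M$ up to a constant factor. Yet until that point the gain is at most $O(1/L)$, and the posterior is within vanishing Wasserstein distance of the prior. This is a statement about the size of any precursor. It does not rule out a sufficiently precise statistical test.

**Limitations and Outlook.** The induction exponent at depth three remains open, and we prove that the transition is first-order only for copying. We do not determine the constant in $P_c$ or the height of the jump. The results are asymptotic in $L$ at fixed depth, and we have run no experiments. They concern the equilibrium under the population likelihood and give no bound on training time. Causal masks, normalization, MLPs, and feature learning in the embeddings or value matrices are outside the model and may change the exponents.

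# Appendix

## A Sensitivity of a Network of Small Norm

We use three elementary properties of softmax.

- **(S1)** Changing every logit by at most $t$ changes the weights by at most $2t$ in $\ell_1$, and changes each weight by a factor at most $e^{2t}$.
- **(S2)** Deleting keys of total weight $w$ and renormalizing changes the weights by $2w$ in $\ell_1$.
- **(S3)** Logit changes $\Delta_b$ with $|\Delta_b|\le C$ change the weights $A_b$ by at most $C\sum_bA_b|\Delta_b|$ in $\ell_1$.

Fix $W=U+E\in\mathcal W(N)$ with $N\ge1$, and fix $\tau\ge\eta$. Call a position or item symbol *light* if every row and column of $U$ indexed by that symbol, in any block of any matrix, has Euclidean norm at most $\tau$. Otherwise call it *heavy*. The number of heavy symbols is at most
$$K=2N^2/\tau^2.$$
Entries of $W$ have size at most $2\tau$ in light rows and columns, and at most $2N$ elsewhere.

A slot is *light* if its position is light and its token is a label or a light item. Its *type* is its label, or "item" if it holds an item. An input is *balanced* if every type in the task has at least $L/(8V)$ light slots. If $K\le L/8$, Hoeffding's inequality shows that an input is balanced with probability at least $1-e^{-cL}$.

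**Lemma A.1.**

*(a) If $a,a'$ are light slots of one type, then $\|o_a^\ell-o_{a'}^\ell\|_1\le C\tau N^{\ell-1}$. Replacing $a$ by $a'$ in a logit of layer $\ell$, as query or as key, changes that logit by at most $C\tau N^{\ell-1}$.*

*(b) If $\tau N^{\ell-1}\le1$ and the input is balanced, then $A^\ell_{ab}\le C/L$ for every slot $a$ and every light slot $b$.*

*(c) Suppose $\tau N^{\ell-2}\le1$. Let $x,x'$ be balanced inputs that differ only on a set $S$ of at most two slots, light in both. Then for $a\notin S$,*
$$\|h_a^\ell(x)-h_a^\ell(x')\|_1\le\frac{CN^{\ell-1}}L+C\sum_{b\in S}\big(A^\ell_{ab}(x)+A^\ell_{ab}(x')\big).$$

*Proof.* (a) The difference $h_a^{\ell-1}-h_{a'}^{\ell-1}$ is a signed sum of at most four light basis vectors, plus the differences of the earlier attention outputs. The latter part is absent for $\ell=1$. For $\ell\ge2$ it has $\ell_1$ norm at most $C\tau N^{\ell-2}$, by induction. This gives the bound on logits, and (S1) gives the bound on outputs.

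(b) By (a), at least $L/(8V)$ keys have logits within $C$ of the logit of $b$.

(c) Let $\Delta_\ell$ be the maximum of the left side over $a\notin S$, so $\Delta_0=0$. Delete the keys in $S$ from both inputs, using (S2). The remaining logits differ by at most $CN\Delta_{\ell-1}$. So the left side is at most $CN\Delta_{\ell-1}$ plus the displayed sum over $S$. In every layer before $\ell$, that sum is at most $C/L$ by (b). Iterating gives the claim. ∎

**Lemma A.2.** *If $\tau N^{M-2}\le1$, then for either task, with output slot $a$ and source slot $b$,*
$$\Gamma\le C\,\frac{K+N^M}L+C\,\mathbb E\min\{1,\,NA^M_{ab}\}.$$

*Proof.* We may assume $K\le L/8$. Condition on $a$, $b$ and all tokens other than $x_b$. Let $x^{(1)},\dots,x^{(V)}$ be the equally likely completions of the input. The conditional gain is always at most one.

With probability at least $1-CK/L-Ve^{-cL}$, the slot $b$ is light and all completions are balanced. The target has conditional mean zero, so on this event the conditional gain is at most
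$$2\,\mathbb E\big[y\cdot\big(f_a(x)-f_a(x^{(1)})\big)\big]\le\frac{CN^M}L+CN\max_vA^M_{ab}(x^{(v)}),$$
by Lemma A.1(c). Finally, $\max_v\min\{1,NA^M_{ab}(x^{(v)})\}$ is at most $V$ times the average over $v$. ∎

## B Deriving the Capacity Bound

This appendix concerns the copy task.

**Lemma B.1.** *Let $T$ be a matrix with singular values $\sigma_i$, and let $t>0$. The image of the unit ball under $T$ is covered by at most $\prod_{\sigma_i>t}(3\sigma_i/t)$ balls of radius $2t$. If $\sum_i\sigma_i^p\le D^p$ with $p\in\{1,2\}$, then $9^k$ balls of radius $2Dk^{-1/p}$ suffice.*

*Proof.* The directions with $\sigma_i\le t$ contribute at most $t$. In the ellipsoid spanned by the other directions, take a maximal $t$-separated set. The balls of radius $t/2$ around its points are disjoint and lie in $3/2$ times the ellipsoid. Comparing volumes gives the first claim.

For $t=Dk^{-1/p}$ the product has at most $k$ factors, and it is at most $3^k\exp\sum_i(\sigma_i/t)^p\le(3e)^k$. ∎

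The next lemma includes a parameter $s$, which detects sinks. For $s\in(0,1]$ and a constant $C_1$ fixed in the proof, set
$$k=\Big\lfloor\frac{\log N}{4\log(C_1/s)}\Big\rfloor,\qquad\tau=s^{-1}k^{q/2}N^{-(2M-3)/2}.$$
Let $\Omega_s$ be the set of inputs on which, for every light slot $a$, the $k$-th largest entry of the row $A^1_{a\,\cdot}$ is at most $s/k$.

**Lemma B.2.** *If $N\ge N_0(s)$, $L\ge L_0(s)$ and $W\in\mathcal W(N)$, then*
$$\Gamma\le Cs\,\kappa(N)/L+C\Pr(x\notin\Omega_s),$$
*with $C$ independent of $s$.*

Every input lies in $\Omega_1$, so the case $s=1$ is Proposition 1.

*Proof.* The function $s\log^q(C_1/s)$ is bounded on $(0,1]$, so
$$K=2s^2N^{2M-1}/k^q\le Cs\,\kappa(N).$$
We may therefore assume $K\le L/8$. For $N\ge N_0(s)$ we have
$$k\ge V,\qquad Nk^{-3/2}\ge1/s,\qquad\tau N^{M-2}\le s/k,\qquad N^M\le s\,\kappa(N).\tag{8}$$
Moreover,
$$\tau\ge\max\big\{N/\sqrt L,\ N^{-(2M-3)/2}\big\}\ge L^{-1/2+1/(2M-1)}.$$
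Since $\tau\le1$, this also gives $N\le\sqrt L$ and $k\le\log L$. Thus $\eta\le s\tau/k$ for $L\ge L_0(s)$.

Fix $x\in\Omega_s$. Write $\xi_a^\ell=U^{\ell\top}h_a^{\ell-1}$ for the query vectors, and put $\rho_\ell=s\tau\,(Nk^{-3/2})^{\ell-1}$. We start from the partition of the light slots by label. We refine it until every cell satisfies, in Euclidean norm,
$$\operatorname{diam}(o^\ell)\le C\rho_\ell/k\quad(1\le\ell<M),\qquad\operatorname{diam}(\xi^\ell)\le C\rho_\ell\quad(2\le\ell\le M).\tag{9}$$

*From queries to outputs.* Let $F(\xi)=\sum_b\operatorname{softmax}_b(\xi\cdot h_b^{\ell-1})\,h_b^{\ell-1}$. Then $o_a^\ell=F(\xi_a^\ell)+O(\eta)$. The Jacobian of $F$ is the covariance $\Sigma$ of the key states under the softmax weights, and it has trace at most $C$. The second derivative of $F$ is a third central moment and is bounded by $C$. For a reference slot $a_0$ in the cell of $a$,
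$$o_a^\ell-o_{a_0}^\ell=\Sigma\,(\xi_a^\ell-\xi_{a_0}^\ell)+O\big(\|\xi_a^\ell-\xi_{a_0}^\ell\|^2+\eta\big).$$
The diameter of $\xi^\ell$ is at most $2\tau$ for $\ell=1$, and at most $C\rho_\ell$ afterwards. By (8), the error term is $O(\rho_\ell/k)$ for every $\ell<M$. For $\ell\ge2$, Lemma B.1 with $p=1$ splits the cell into at most $9^k$ parts that satisfy the first bound in (9).

For $\ell=1$ we need an extra factor $s$. The vector $h^0$ has two nonzero entries, both equal to one, so $\Sigma\preceq2\operatorname{diag}F(\xi_{a_0}^1)$ and $\operatorname{tr}\Sigma\le2$. The position entries of $F(\xi_{a_0}^1)$ are at most $2A^1_{a_0b}$. Since $x\in\Omega_s$, at most $k+V\le2k$ eigenvalues of $\Sigma$ exceed $t=4s/k$. Lemma B.1 therefore gives at most
$$\prod_{\sigma_i>t}\frac{k\sigma_i}s\le s^{-2k}e^{k\operatorname{tr}\Sigma}\le(e/s)^{2k}$$
parts, each with $\operatorname{diam}(o^1)\le C\tau s/k=C\rho_1/k$.

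*From outputs to queries.* Within a cell,
$$h_a^\ell-h_{a_0}^\ell=(p_a-p_{a_0})+z,\qquad\|z\|\le C\rho_\ell/k,\tag{10}$$
where $z$ collects the differences of $o^1,\dots,o^\ell$. The matrix $U^{\ell+1\top}$ maps the first term to a vector of norm at most $2\tau\le2\rho_{\ell+1}$. For $z$ we use Lemma B.1 with $p=2$ and $D=N$. This gives at most $9^k$ parts, on each of which $\xi^{\ell+1}$ has diameter at most $CNk^{-1/2}\rho_\ell/k=C\rho_{\ell+1}$.

This proves (9) with at most $V(e/s)^{2k}9^{2Mk}$ cells.

*The last layer.* Let $a,a_0$ lie in a cell $I$, and let $b,b'$ lie in a cell $J$. By (9) and (10),
$$\big|(h_a^{M-1}-h_{a_0}^{M-1})^\top W^M(h_b^{M-1}-h_{b'}^{M-1})\big|\le C\rho_M\rho_{M-1}/k+C\tau\le Ck,$$
because $\rho_M\rho_{M-1}/k=k^{\,q-3(2M-3)/2-1}=k$. Hence
$$A^M_{ab}\le\frac{A^M_{ab}}{\sum_{b'\in J}A^M_{ab'}}\le e^{Ck}\,\frac{A^M_{a_0b}}{\sum_{b'\in J}A^M_{a_0b'}}.$$
Take $b=a-1$ and sum over the $a\in I$ with $a-1\in J$. These keys are distinct, so the sum is at most $e^{Ck}$. Summing over all pairs of cells gives
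$$\sum_{a:\ a,\,a-1\text{ light}}A^M_{a,a-1}\le(C_1/s)^{4k}\le N.$$
The first inequality fixes $C_1\ge e$. There is no circularity, since the constants in (9) do not depend on $k$ or $s$.

It follows that $\mathbb E\min\{1,NA^M_{a,a-1}\}\le(2K+N^2)/L+\Pr(x\notin\Omega_s)$. Lemma A.2 and (8) complete the proof. ∎

**Proof of Theorem 2.** By (7) and Theorem 1, we may assume that $\Gamma\ge\gamma$ and that $W\in\mathcal W(N)$ with $N^2=2RP_M$.

For part 1, apply Lemma A.1(b) with $\tau=N^{-(M-2)}$. The average attention on the previous slot is at most $C(K+1)/L\le CN^{2M-2}/L$, which is the stated bound.

For part 2, note that $\kappa(N)/L$ is bounded. Choose a constant $s$ so that the first term in Lemma B.2 is at most $\gamma/2$. Then, with probability at least $c$, the input is balanced and lies outside $\Omega_s$. On such an input, some light slot gives weight above $s/k$ to each of $k$ keys, where $k$ is of order $\log L$. By Lemma A.1(a) and (S1), every light slot with the same label gives each of these keys weight at least $s/(2k)$. There are at least $L/(8V)$ such slots. ∎

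## C Constructing the Circuits

We prove Proposition 2. Let $\pi(a)=a-1$ cyclically, except that for recall we set $\pi(1)=2$. In recall, the source is then the only slot $b$ with $x_{\pi(b)}=x_L$. Put $\zeta=(M+4)\log L$. In every construction, the readout takes the label coordinates of the first block of $o^M$ and subtracts their mean.

Let $J=M$ for copy, and $J=M-1$ for recall with $M\ge3$. Recall with $M=2$ is treated at the end. Set $N^2=C_4P_J$ for a large constant $C_4$.

**Codes.** Let $m=\lceil40\log L\rceil$. Give every position and token $i$ a vector $u_i\in\{\pm1\}^m$ such that $u_i\cdot u_j\le m/2$ for $i\ne j$. Random vectors work, since the failure probability is at most $(2L)^2e^{-m/8}<1$. Define
$$\omega_a=(u_a,-u_a,\ u_{\pi(a)},-u_{\pi(a)},\ u_{x_a},-u_{x_a})\in\{\pm1\}^r,\qquad r=6m.$$
The *sinks* are the positions $2,4,\dots,2r$, which hold labels in both tasks. Put $\theta=N/\sqrt{Lr}$ and $\lambda=N/\sqrt r$.

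**Layers $\ell<J$.** Every query gives every sink the bias $\zeta$. We implement this through the label rows for copy, and through the constant row for recall.

In layer 1 we add $\theta\,\omega_a(i)$ to the logit of sink $2i$. Each entry of $\omega_a$ depends only on the position or only on the token, so this takes at most $2Lr$ weights of size $\theta$.

In each layer $2\le\ell<J$ we instead add $\lambda A^{\ell-1}_{a,2i}$. The number $A^{\ell-1}_{a,2i}$ is a coordinate of $h_a^{\ell-1}$, so this takes $r$ weights of size $\lambda$.

Consider first the ideal network in which these layers attend only to the sinks. Since $\omega_a$ has equally many entries of each sign,
$$A^\ell_{a,2i}=\frac{1+t_\ell\,\omega_a(i)}r,\qquad t_1=\tanh\theta,\qquad t_\ell=\tanh(\lambda t_{\ell-1}/r).$$
All arguments of $\tanh$ are at most $N^{J-1}/\sqrt L\le1$. Therefore $t:=t_{J-1}\ge c\,\theta(\lambda/r)^{J-2}$. Differences of coordinates of $h_a^{J-1}$ give the three vectors $u_a$, $u_{\pi(a)}$ and $u_{x_a}$, each multiplied by $2t/r$.

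**Layer $J$.** Using $4m$ weights of size $\lambda$, form the logit $\lambda(2t/r)^2\,u_{\pi(a)}\cdot u_b$. The key $\pi(a)$ wins by a margin of at least
$$\frac{\lambda t^2}{3r}\ge\frac{c\,N^{2J-1}}{L\,r^{3J-7/2}}\ge3\log L,$$
provided $C_4$ is large.

**Layer $J+1$, for recall.** The state of $b$ now contains the code of $x_{\pi(b)}$. The logit $\lambda(2t/r)^2\,u_{x_L}\cdot u_{x_{\pi(b)}}$ selects the source with the same margin.

Call the resulting weights $W_*$. They satisfy $\|W_*\|_F^2\le CN^2+Cr\zeta^2\le CP_J$.

**Perturbations.** Call a weight *pinned* if it belongs to the readout, or if its key-side index is a label, the constant symbol or a sink position, in any block. There are $O(L\log L)$ pinned weights. Let $\mathcal K$ be the box of perturbations of size at most $L^{-M-3}$ on pinned weights and at most $1$ on the others.

Take $W\in W_*+\mathcal K$. In the layers $\ell<J$, sink logits are at least $\zeta-C$ and all other logits are at most $C$. So the non-sinks receive total weight $O(L^{-M-3})$. Consequently, the state of a sink has all but $O(L^{-M-3})$ of its mass on the pinned indices, and the perturbation changes sink logits by $O(L^{-M-3})$.

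Each layer multiplies earlier errors by at most $C\lambda\le L$. The states $h^{J-1}$ are thus within $O(L^{-3})$ of the ideal ones in $\ell_1$. The logits of layer $J$ are then within $O(1)$ of the ideal ones, so the correct key receives weight $1-O(L^{-2})$. The same follows for layer $J+1$. Hence $\mathcal L(W)\le1/L$.

**Prior mass.** We have $\Pi_0(\mathcal K)\ge e^{-CL\log^2L}$. Since $\mathcal K$ is symmetric,
$$\Pi_0(W_*+\mathcal K)=e^{-\chi\|W_*\|_F^2/2}\int_{\mathcal K}\cosh\big(\chi\langle W_*,E\rangle\big)\,\Pi_0(dE)\ge e^{-C\chi P_J},$$
where the last step uses $\chi\ge L$.

**Recall with $M=2$.** Layer 1 gives the key $\pi(a)$ the logit $\zeta$. Layer 2 gives the key $b$ a logit equal to $\zeta$ times the coordinate of $o_b^1$ indexed by the query's item. The squared norm is $O(L\log^2L)$. Pin only the readout. The other perturbations change logits by $O(1)$, so both layers select the correct key with weight $1-O(L^{-2})$. The bound on the prior mass follows as above. ∎

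## D Deriving the Lower Bound for Induction

Let $j$ be the pair that contains the queried item in $x$, so that the source is slot $2j$. Draw $j'$ uniformly from $\{1,\dots,n\}$, and let $x'$ be $x$ with the items of pairs $j$ and $j'$ exchanged. Then $x'$ has the same law as $x$, and **$j$ is uniform and independent of $x'$**.

### D.1 Proof of Proposition 3(a)

Take $\tau=N^{-(M-2)}\ge\eta$, so that $K=2N^{2M-2}$. Except with probability $CK/L$, both inputs are balanced and the exchanged slots are light in both.

On this event, Lemma A.1(b) and (c) show that the states $h^{M-1}$ of slot $L$ and of all label slots differ between $x$ and $x'$ by at most $CN^{M-2}/L$. The corresponding logits of layer $M$ differ by $o(1)$. Hence
$$A^M_{L,2j}(x)\le C\,\frac{A^M_{L,2j}(x')}{\sum_iA^M_{L,2i}(x')}.$$
The ratio has mean $1/n$. Lemma A.2 gives $\Gamma\le CN^{2M-2}/L=o(1)$. ∎

### D.2 Proof of Proposition 3(b)

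In this range a heavy slot can attend sharply to a light slot in layer $M-1$, so sensitivity bounds alone do not suffice. We show instead that the output can be recovered from $o(n)$ bits about the labels, chosen without knowledge of $j$.

Take $\tau=N^{-(2M-5)/2}\ge\eta$, so that $K=2N^{2M-3}$. Lemma A.1(b) applies to the layers $\ell\le M-2$. Since $M\ge4$, we also have $N^5\le L^{1-\delta}$.

Let $x^\circ$ be $x'$ with its query replaced by an independent uniform item. Let $\mathcal F$ record the items of $x^\circ$, the labels at heavy positions, and the number of occurrences of each label. "Typically" means with probability $1-o(1)$. Typically all three inputs are balanced, and the slots $L$, $2j-1$ and $2j'-1$ are light in each.

Cut the attention matrices into blocks indexed by the symbols. Call the rows and columns of these blocks, and the rows of the blocks of $W^O$, *test vectors*. There are $O(L)$ of them. Let $|g|_*$ be the largest absolute inner product of a block of $g$ with a test vector. This seminorm has the following properties.

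- We have $|g|_*\le2N\|g\|_1$, and a light basis vector has seminorm at most $2\tau$.
- Changing all states by at most $D$ in $|\cdot|_*$ changes logits and readouts by at most $CD$. It changes the states of the next layer by at most $CND$ in $|\cdot|_*$.

**Step 1: the first $M-2$ layers reduce to a table.** A *probe* $(a,t)$ is an extra slot, with position $a$ and token $t$, that attends to the input but is never a key. Let $H_x(a,t)$ be its state after $M-2$ layers, so that $h_a^{M-2}=H_x(a,x_a)$. The proof of Lemma A.1 applies to probes as queries.

In a balanced input, exchange the tokens of two light label slots or of two light item slots. Attention ignores the order of the keys, so we may view this as two slots exchanging their position symbols. Let $d_\ell$ be the larger change of these two slots in $|\cdot|_*$, and let $D_\ell$ be the largest change of any other slot or probe. Then $d_0\le4\tau$ and $D_0=0$. For $\ell\le M-2$,
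$$d_\ell\le CN(d_{\ell-1}+D_{\ell-1}),\qquad D_\ell\le CN(D_{\ell-1}+d_{\ell-1}/L).$$
The second inequality uses Lemma A.1(b) and (S3). The latter applies because, inductively, $d_{\ell-1}+D_{\ell-1}\le C\tau N^{M-3}\le C$. Thus
$$D_{M-2}\le C\tau N^{M-2}/L=C\sqrt N/L.\tag{11}$$
The same argument covers the replacement of one light item by another.

Given $\mathcal F$, the labels at light positions are uniformly shuffled. We use Maurey's inequality [20] in the following form. If a function of a uniform permutation of at most $L$ objects changes by at most $D$ under each transposition, then it is within $CD\sqrt{L\log L}$ of its mean with probability at least $1-L^{-4}$.

Apply this to the $O(L^3)$ inner products of probe states with test vectors. Together with (11), it shows that typically all states $h^{M-2}$ of $x$ and $x'$ are within $C\sqrt{N\log L/L}$, in $|\cdot|_*$, of the table
$$\bar H(a,t)=\mathbb E\big[H_{x^\circ}(a,t)\mid\mathcal F\big].$$
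Feeding this table to the last two layers changes the logits of layer $M-1$ by $o(1)$. It changes the output by at most $C\sqrt{N^5\log L/L}=o(1)$. Let $g_a$ denote the states after layer $M-1$ in this *tabled* network.

By Lemma A.1(a), the true or tabled states of two light probes of one type differ by at most four light basis vectors and a vector of $\ell_1$ norm at most $C\tau N^{M-3}$. So, for two light queries $a,a'$ of one type and two light keys $b,b'$ of one type, the logits $S$ of layer $M-1$ satisfy
$$|S_{ab}-S_{a'b}-S_{ab'}+S_{a'b'}|\le C\tau+C\tau^2N^{2M-5}\le C.\tag{12}$$

**Step 2: light slots barely notice the exchange.** Work first in the true network on $x$. For each type, take the layer-$(M-1)$ attention of its first light slot, and normalize it over the light item slots $2i-1$ with $i\le n$. Let $\nu(i)$ be the sum of these distributions over the types. By (12), every light slot gives a light slot $2i-1$ attention at most $C\nu(i)$.

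By (11), this typically remains true if we compute $\nu$ after replacing the query by an independent item. That version of $\nu$ has total mass at most $V+1$ and is independent of $(j,j')$. By Markov's inequality, typically no light slot gives an exchanged slot attention above $L^{-1/2}$.

The same holds for $x'$, and in the tabled network up to a factor of two. By (S2), every light slot $a$ other than the exchanged ones satisfies
$$|g_a(x)-g_a(x')|_*\le CNL^{-1/2}=o(1/N).\tag{13}$$

**Step 3: a short message determines the output.** An observer knows $\mathcal F$, the items of $x'$, and $j$. The observer therefore knows the table, and all of $x$ except the labels at light positions. We define a message $Z$, depending only on $x'$ and $x^\circ$, in three parts. All quantities refer to the tabled network.

*(i) Light queries.* Fix a light reference probe of each type. For each reference probe and each label $v$, let $\mu$ be its layer-$(M-1)$ attention, normalized over the light slots holding $v$. The message contains the logarithm of the normalizer and a list of $m=\lceil N^4\log^3L\rceil$ such slots.

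By (12), the logit of any other light probe of that type on these slots is the reference logit, plus a known constant, plus a known $O(1)$ term. Up to known factors, its total weight on these slots is thus the $\mu$-average of a known function with values in $[c,C]$. The test-vector coordinates of its weighted sum of states are $\mu$-averages of known functions bounded by $CN$.

There are $O(L^3)$ such functions. By Hoeffding's inequality, some list reproduces all these averages with error at most $C\sqrt{\log L/m}=o(N^{-2})$ times the respective bound. The message uses such a list.

The observer can now compute the state after layer $M-1$ of any light probe, on $x$ or on $x'$, to within $o(1/N)$ in $|\cdot|_*$. This covers all light item slots. Let $u$ be the resulting estimate of $g_L(x')$. It does not depend on $j$, and (13) gives $|u-g_L(x)|_*=o(1/N)$.

With query $u$, the last layer sees a state $g$ only through its logit and its value,
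$$\Lambda(g)=\big(u^\top W^Mg,\ W^O(0,g)\big)\in\mathbb R^{V+1}.$$

*(ii) Heavy slots.* For each heavy slot $a$, the message contains the logarithm of its total unnormalized layer-$(M-1)$ weight on the light label slots. It also contains the weighted mean of $\Lambda(0,\bar H)$ over those slots. These numbers are typically the same for $x$ and $x'$. The observer knows all other keys and thus obtains $\Lambda(g_a(x))$.

*(iii) Light label slots.* The message contains the logarithm of their total unnormalized last-layer weight, and their weighted mean value, both computed from $u$ and the states $g_b(x')$. By (13), the underlying logits and values are within $o(1/N)$ of those for $x$.

The observer can now evaluate the last layer with all logits correct to $o(1/N)$ and all values correct to $o(1)$. The values are $O(N)$, and the direct term $W^O(g_L,0)$ is known from $u$. So the observer obtains an estimate $\hat f$ that typically satisfies $\|\hat f-f_L(x)\|=o(1)$.

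Every real number in the message is $O(N+\log L)$, and rounding it to precision $L^{-2}$ does not affect this conclusion. If $x'$ or $x^\circ$ is unbalanced or has a heavy last slot, we let $Z$ be empty. The message and the label data in $\mathcal F$ together have $O((K+m)\log L)=o(n)$ bits.

**Step 4: a short message cannot predict the label.** The labels are independent of one another and of the items. So the mutual informations between the individual labels and these $o(n)$ bits, given the items, sum to $o(n)$. The index $j$ is uniform and independent of $(x',x^\circ)$. Pinsker's inequality therefore gives
$$\mathbb E\,\big\|\mathbb E[y\mid\text{the observer's data}]\big\|^2=o(1).$$

Project $f_L$ and $\hat f$ onto the unit ball, which contains every target. This does not increase the loss of $f_L$, and it makes the atypical events contribute $o(1)$. The projected $\hat f$ is a function of the observer's data, so its loss is at least $1-1/V-o(1)$. Hence $\mathcal L\ge1-1/V-o(1)$, that is, $\Gamma\le o(1)$. All estimates are uniform over $\mathcal W(N)$. ∎
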